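# Global Convergence for Bayesian Two-Layer Neural Networks Trained with Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stochastic gradient descent (SGD) finds the global maximum of the evidence lower bound (ELBO) of a Bayesian two-layer network with $N$ neurons. The answer depends on the gradient estimator. The idealized, *Bayes-by-Backprop* and *Minimal-VI* schemes, which share one mean-field limit, can stay at a fixed distance from the maximum for $e^{cN}$ steps. The natural-gradient score-function scheme, whose variance is $N$ times larger, obeys a different law of large numbers in the same scaling. Its Monte Carlo error survives as a diffusion, with exactly the covariance of a Langevin dynamics. When the learning rate is divided by a running estimate of this variance, we prove that the scheme approaches the global maximum to any prescribed accuracy in $O(N)$ steps, from every initialization, and keeps that accuracy in expectation at all later steps. No noise is added, and the activation function need only be bounded and measurable.

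## 1. Introduction

Bayesian neural networks (BNN) are commonly fitted by variational inference (VI): one maximizes the ELBO over a tractable family of distributions by SGD (Blundell et al., 2015). Much of the theory describes the exact maximizer (Coker et al., 2022; Huix et al., 2022). The ELBO is not concave, so it is not clear that training ever produces this maximizer.

Descours et al. (2023) studied the training itself, for two-layer networks with the Kullback–Leibler (KL) term weighted by $1/N$. They proved that three schemes based on the reparametrization trick satisfy the same law of large numbers (LLN), whose limit is a transport equation. Descours et al. (2024) added central limit theorems. Both papers name convergence to a global optimum as the goal of mean-field analysis and describe it as open. Their results also suggest that the choice of estimator only affects the fluctuations.

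We show that this choice decides whether the optimum is reached. The classical alternative to reparametrization is the score-function, or black-box, estimator (Williams, 1992; Ranganath et al., 2014). It is usually avoided in large models because its variance grows with the dimension (Mohamed et al., 2020). In the scaling of Descours et al. (2023) this growth is exactly critical: each neuron receives a noise of size $N^{-1/2}$ at each of $O(N)$ steps. To leading order the covariance of this noise is a multiple of the Fisher matrix, and the multiple is the same for all neurons. After a natural-gradient step, drift and noise therefore satisfy the fluctuation–dissipation relation.

Our contributions are as follows.

- We prove a quantitative LLN for the natural-gradient score-function SGD (Theorem 1). The limit is a nonlinear Fokker–Planck equation whose temperature is produced by the network itself.
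- With a variance-normalized learning rate, we bound the distance to the global maximum of the ELBO for the actual algorithm, at every width and every iteration (Theorem 2). This is the main result. It covers regression and classification, discontinuous activations, and binary weights.
- We show that global convergence fails for the three reparametrization schemes and for their common limit, on a smooth $\tanh$ network initialized near the prior (Theorem 5).

Section 2 presents the model and the schemes. Sections 3, 4 and 5 state the three results. The proofs are in the appendices.

**Related works.** The schemes of Descours et al. (2023) were recently adapted to convolutional networks by Sid-Ali et al. (2026). Global guarantees for stochastic VI are known for log-concave targets (Domke et al., 2023; Kim et al., 2023), and Guilmeau et al. (2026) analyze projected natural-gradient VI in an exponential family. In those works the Monte Carlo noise is an error to be controlled.

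For ordinary two-layer networks, Chizat and Bach (2018) show that the noiseless limit is optimal if it converges, under homogeneity and support conditions. Unconditional results are known when Gaussian noise is added to the gradient (Mei et al., 2018; Hu et al., 2021). For this mean-field Langevin dynamics, Chizat (2022) and Nitanda et al. (2022) proved exponential convergence, and Lemma 11 below adapts their argument. Bounds uniform in time are due to Chen et al. (2022) and Suzuki et al. (2023), and to Gu and Kim (2025) on constrained domains. These works inject a noise with the required covariance, whereas here it comes from the estimator.

De Bortoli et al. (2020) obtain a diffusive limit for SGD with large steps, in general without a Gibbs equilibrium. Whitelam et al. (2021) relate Metropolis-type neuroevolution to Langevin dynamics at fixed size. Scaling the step by the inverse noise covariance to obtain a Gibbs law appears in Ahn et al. (2012) and Mandt et al. (2017).

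## 2. Variational inference in BNN: notations and SGD schemes

### 2.1 The evidence lower bound

**Setting.** The data $(x,y)\in\mathsf X\times\mathsf Y$ have law $\pi$, which may be an empirical measure. The network is
$$f^N_{\boldsymbol w}(x)=\frac1N\sum_{i=1}^Ns(w^i,x).$$
The prior is $P_0^{\otimes N}$ and the variational distribution is $q^N_{\boldsymbol\theta}=\bigotimes_iq_{\theta^i}$, with $\theta^i\in\mathbf R^p$. We write $H$ for the relative entropy, $K(\theta)=H(q_\theta|P_0)$, and $\langle\psi,\mu\rangle=\int\psi\,\mathrm d\mu$. Given a loss $\mathfrak L$ and $\lambda>0$, the objective is
$$\mathrm E^N_{\rm lbo}(\boldsymbol\theta)=-\iint\mathfrak L\big(y,f^N_{\boldsymbol w}(x)\big)\,q^N_{\boldsymbol\theta}(\mathrm d\boldsymbol w)\,\pi(\mathrm dx,\mathrm dy)-\frac\lambda N\sum_{i=1}^NK(\theta^i).$$
Descours et al. (2023) take $\lambda=1$, the square loss $\mathfrak L(y,z)=\frac12(y-z)^2$, a Gaussian prior, and the family
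$$q_\theta=\mathcal N\big(m,g(\rho)^2I_d\big),\qquad\theta=(m,\rho),\qquad g(\rho)=\log(1+e^\rho).\tag{1}$$

**Mean-field quantities.** Let $\phi(\theta,x)$ and $v(\theta,x)$ be the mean and the variance of $s(w,x)$ under $q_\theta$. For a probability measure $\mu$ on the parameters, let $f_\mu(x)=\langle\phi(\cdot,x),\mu\rangle$. With $\mathfrak L'=\partial_z\mathfrak L$, set
$$
\begin{aligned}
F(\mu)&=\int\mathfrak L(y,f_\mu(x))\,\mathrm d\pi+\lambda\langle K,\mu\rangle,\\
V_\mu(\theta)&=\int\mathfrak L'(y,f_\mu(x))\,\phi(\theta,x)\,\mathrm d\pi+\lambda K(\theta),\\
\tau(\mu)&=\int\mathfrak L'(y,f_\mu(x))^2\,\langle v(\cdot,x),\mu\rangle\,\mathrm d\pi .
\end{aligned}
$$
Thus $F$ is the negative ELBO at infinite width and $V_\mu$ is its first variation. For every scheme we write
$$\nu^N_k=\frac1N\sum_{i=1}^N\delta_{\theta^i_k},\qquad\mu^N_t=\nu^N_{\lfloor Nt\rfloor}.$$

### 2.2 Reparametrization and score-function SGD

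**Reparametrization SGD.** Consider the family (1) and the square loss, and put $\mathsf s(\theta,z,x)=s(m+g(\rho)z,x)$. The three schemes of Descours et al. (2023) have the form
$$\theta^i_{k+1}=\theta^i_k-\frac\eta N\big(\xi^i_k+\lambda\nabla K(\theta^i_k)\big).\tag{2}$$
For *Bayes-by-Backprop* with a fixed batch size $B$,
$$\xi^i_k=\frac1B\sum_{l=1}^B\Big(\frac1N\sum_{j=1}^N\mathsf s(\theta^j_k,Z^{j,l}_k,x_k)-y_k\Big)\nabla_\theta\mathsf s(\theta^i_k,Z^{i,l}_k,x_k),$$
where the $Z^{j,l}_k$ are independent standard Gaussian vectors. The idealized scheme takes the expectation over these vectors. *Minimal-VI* takes $B=1$ and shares two independent Gaussian vectors among all neurons, one for each factor.

**Score-function SGD.** Let $S_\theta(w)=\nabla_\theta\log q_\theta(w)$, and let $A(\theta)$ be the inverse of the Fisher matrix $\int S_\theta S_\theta^\top\,\mathrm dq_\theta$.

The parameters are kept in a box $\Theta=\prod_{j=1}^pI_j$, a product of nondegenerate compact intervals, by the folding map $\mathsf R:\mathbf R^p\to\Theta$. In coordinate $j$, this map is the identity on $I_j$ and is invariant under reflection in either endpoint of $I_j$. It is $1$-Lipschitz.

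At step $k$, draw two independent samples $\boldsymbol w_k,\tilde{\boldsymbol w}_k$ from $q^N_{\boldsymbol\theta_k}$ and set
$$
\begin{cases}
\Delta_k=\mathfrak L\big(y_k,f^N_{\boldsymbol w_k}(x_k)\big)-\mathfrak L\big(y_k,f^N_{\tilde{\boldsymbol w}_k}(x_k)\big),\\[3pt]
\theta^i_{k+1}=\mathsf R\Big(\theta^i_k-\eta_kA(\theta^i_k)\big[\Delta_kS_{\theta^i_k}(w^i_k)+\tfrac\lambda N\nabla K(\theta^i_k)\big]\Big).
\end{cases}\tag{3}
$$
The bracket is an unbiased estimator of $-\nabla_{\theta^i}\mathrm E^N_{\rm lbo}$, so (3) has the same scaling as (2). The second sample serves as a baseline, as in Richter et al. (2020). The factor $A$ gives the natural gradient (Amari, 1998), as in natural evolution strategies (Wierstra et al., 2014). One step needs two forward passes and no derivative of the network.

The learning rate is
$$\eta_k=h(\hat\tau_k),\qquad\hat\tau_{k+1}=(1-a_N)\hat\tau_k+a_N\frac{N\Delta_k^2}2,\qquad a_N=N^{-1/2},\qquad\hat\tau_0=0,\tag{4}$$
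where $h:\mathbf R_+\to(0,\infty)$ is bounded and Lipschitz. A constant learning rate is a special case.

## 3. Law of large numbers for the score-function SGD

**Assumptions and notations.** Let $\mathcal F_k$ be generated by $\boldsymbol\theta_0\in\Theta^N$ and by all variables drawn before step $k$.

**A1.** The densities $q_\theta(w)$, taken with respect to a fixed measure, are positive and $\mathcal C^2$ in $\theta$ near $\Theta$. Their $\theta$-derivatives of order at most two are dominated by an integrable function. Every moment of $S_\theta$ under $q_\theta$ is bounded on $\Theta$. The functions $K$ and $A$ are $\mathcal C^2$, and $A=\mathrm{diag}(A_1,\dots,A_p)$. There is a positive $\mathcal C^2$ probability density $\varpi$ on $\Theta$ such that, for each $j$, $\varpi A_j$ does not depend on the $j$-th coordinate.

**A2.** The function $s$ is measurable and $|s|\le M$. The loss $\mathfrak L(y,\cdot)$ is convex and $\mathcal C^2$, and $\mathfrak L,\mathfrak L',\mathfrak L''$ are bounded on $\mathsf Y\times[-M,M]$.

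**A3.** Given $\mathcal F_k$, the variables $(x_k,y_k)$, $\boldsymbol w_k$, $\tilde{\boldsymbol w}_k$ are independent, with laws $\pi$, $q^N_{\boldsymbol\theta_k}$, $q^N_{\boldsymbol\theta_k}$.

**A4.** There is $\tau_->0$ such that $\tau(\mu)\ge\tau_-$ for all $\mu\in\mathcal P(\Theta)$.

The family (1) with a Gaussian prior satisfies **A1** on every box, with
$$A=\mathrm{diag}\Big(g^2I_d,\ \frac{g^2}{2d\,g'^2}\Big),\qquad\varpi\propto\frac{g'^2}{g^2}.$$
Products of such families also satisfy **A1**, which covers diagonal Gaussians. So do products of Bernoulli laws with parameters bounded away from $0$ and $1$, with $\varpi\propto1/\det A$.

Suppose that for almost every $x$ the function $s(\cdot,x)$ is not a.e. constant. Then $\min_\Theta v(\cdot,x)>0$. Hence **A4** holds for the logistic loss, and it holds for the square loss whenever the labels are noisy.

For random probability measures on $\Theta$ we use the distance
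$$\mathsf D(\mu,\mu')=\sup_{\mathrm{Lip}(\psi)\le1}\mathbf E\big[\langle\psi,\mu-\mu'\rangle^2\big]^{1/2}.$$
For deterministic measures it is the Wasserstein distance $\mathsf W_1$. Finally, set
$$L_0=\sum_{j=1}^pA_j\partial_j^2,\qquad\eta(\mu)=h(\tau(\mu)),\qquad\mathcal T(\mu)=\eta(\mu)\tau(\mu).$$

**Theorem 1.** *Assume **A1**–**A4**. For every $\mu_0\in\mathcal P(\Theta)$ there is a unique $\bar\mu\in\mathcal C(\mathbf R_+,\mathcal P(\Theta))$ such that*
$$\langle\psi,\bar\mu_t\rangle-\langle\psi,\mu_0\rangle=\int_0^t\eta(\bar\mu_r)\,\big\langle\mathcal T(\bar\mu_r)L_0\psi-A\nabla V_{\bar\mu_r}\cdot\nabla\psi,\ \bar\mu_r\big\rangle\,\mathrm dr\tag{5}$$
*for all $t\ge0$ and all $\psi\in\mathcal C^2(\Theta)$ with zero normal derivative on the faces of $\Theta$. For every $t_0>0$ there is $C>0$ such that, for all $N$ and all initial conditions, the scheme (3)–(4) satisfies*
$$\sup_{t\le t_0}\mathsf D(\mu^N_t,\bar\mu_t)\le C\big(\mathsf D(\mu^N_0,\mu_0)+N^{-1/4}\big).$$

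By **A1**, $L_0=\varpi^{-1}\mathrm{div}(\varpi A\nabla\,\cdot\,)$. So (5) is the weak form of
$$\partial_t\bar\mu=\eta(\bar\mu)\,\mathrm{div}\Big(\bar\mu\,A\nabla\Big[V_{\bar\mu}+\mathcal T(\bar\mu)\log\frac{\bar\mu}\varpi\Big]\Big)$$
with no flux through the boundary. The logarithmic term is absent from the limit of (2). The temperature $\mathcal T$ is the learning rate times the average of the squared residual weighted by the rescaled predictive variance.

Theorem 1 is proved in Appendix A. The main observation is that $\Delta_k$ has size $N^{-1/2}$ but depends on a given neuron only at order $N^{-1}$. This weak dependence produces the drift. The rest of $\Delta_k$ is independent of that neuron's score and produces the diffusion. We then test the empirical measure against the solution of a backward equation.

## 4. Global convergence of the score-function SGD

For $T>0$, consider the variance-normalized learning rate
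$$h(u)=\frac T{\max(u,\tau_-)}.\tag{6}$$
Any sufficiently small constant can serve as $\tau_-$. With this choice $\mathcal T\equiv T$. Define the free energy
$$G_T(\mu)=F(\mu)+T\,H(\mu|\varpi).$$
It has a unique minimizer $\mu^\star_T$ on $\mathcal P(\Theta)$ (Lemma 10).

**Theorem 2.** *Assume **A1**–**A4**. There is $C_0>0$ with the following property. For every $T\in(0,1]$ there are $c_T,C_T>0$ such that the scheme (3), (4), (6) satisfies, for all $N\ge1$, all $k\ge0$ and all initial conditions,*
$$\mathsf D(\nu^N_k,\mu^\star_T)\le C_T\big(e^{-c_Tk/N}+N^{-1/4}\big)\tag{7}$$
*and*
$$\max_{\Theta^N}\mathrm E^N_{\rm lbo}-\mathbf E\big[\mathrm E^N_{\rm lbo}(\boldsymbol\theta_k)\big]\le T\Big(p\log\frac1T+C_0\Big)+C_T\big(e^{-c_Tk/N}+N^{-1/4}\big).\tag{8}$$

All the neurons may start at the same point, for instance at the prior. The exponent $1/4$ depends on neither $T$ nor $p$. The constants depend on both, and the rate $c_T$ given by the proof is exponentially small in $1/T$. We do not claim a running time polynomial in the accuracy or in the dimension.

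A large box does not change the maximum. Suppose that the prior belongs to the family (1). Resetting one neuron to the prior changes the expected loss by at most $2M\|\mathfrak L'\|_\infty/N$. Every unconstrained maximizer therefore has all its neurons in the compact set
$$\{\theta:\lambda K(\theta)\le2M\|\mathfrak L'\|_\infty\}.\tag{9}$$
If $\Theta$ contains this set, the maximum in (8) is the maximum over $(\mathbf R^{d+1})^N$.

Letting $T$ decrease with $N$ removes the bias.

**Corollary 3.** *Assume **A1**–**A4** and let $k_N/N\to\infty$. There is a sequence $T_N\to0$ for which, uniformly over initial conditions,*
$$\sup_{k\ge k_N}\Big(\max_{\Theta^N}\mathrm E^N_{\rm lbo}-\mathbf E\big[\mathrm E^N_{\rm lbo}(\boldsymbol\theta_k)\big]\Big)\longrightarrow0.$$
*For the square loss, the $L^2(\mathbf P\otimes\pi)$ distance between $f_{\nu^N_k}$ and the predictive mean of an exact maximizer also tends to $0$, uniformly in $k\ge k_N$.*

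For other learning rates the temperature varies in time, and we obtain a conditional statement.

**Proposition 4.** *Assume **A1**–**A4**, and let $\bar\mu$ solve (5) for a general $h$. If $\tau(\bar\mu_t)\to\tau_\infty$ as $t\to\infty$, then $\bar\mu_t\to\mu^\star_T$ with $T=h(\tau_\infty)\tau_\infty$. In particular, for a small constant rate $\eta$, every stationary solution $\mu$ satisfies $F(\mu)\le\min F+C\eta\log(1/\eta)$.*

These results are proved in Appendix B. Besides the decay of $G_T$, the proof of (7) uses a regularization estimate: after one unit of time, the excess free energy is at most a constant times the squared $\mathsf D$-distance of the initial measure to $\mu^\star_T$. The limit flow therefore contracts towards $\mu^\star_T$ in the distance of Theorem 1, and errors do not accumulate.

## 5. Trapping of the reparametrization schemes

Let $\omega$ be a uniform angle and let $\zeta$ be independent and uniform on $[-1,1]$. Consider the square loss, the family (1) with $d=3$, the prior $P_0=\mathcal N(0,I_3)$, and
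$$x=(\cos\omega,\sin\omega),\qquad y=\tfrac15\cos3\omega+\zeta,\qquad s\big((a,b),x\big)=\tanh(a)\tanh(b\cdot x).\tag{10}$$
Let $\theta^\circ=(0,g^{-1}(1))$ be the parameter of the prior.

**Theorem 5.** *There is $\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0]$, all $\eta>0$ and all sufficiently small $r>0$, there are $c,N_0>0$ with the following property. Let $N\ge N_0$, and suppose that $|\theta^i_0-\theta^\circ|\le r$ for at least $(1-r^2)N$ indices $i$. Then each of the three schemes (2) satisfies, with probability at least $1-e^{-cN}$,*
$$\|f_{\nu^N_k}\|_\infty\le3r^2\quad\text{and}\quad\mathrm E^N_{\rm lbo}(\boldsymbol\theta_k)\le\max\mathrm E^N_{\rm lbo}-\frac1{200}\qquad\text{for all }k\le e^{cN}.$$
*This remains true if the step is multiplied by $A(\theta^i_k)$, if it is folded into a box containing (9), and if $\eta$ is replaced by $\mathcal F_k$-measurable rates in a fixed compact subset of $(0,\infty)$.*

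The proof is in Appendix C. A Gaussian initialization centered at $\theta^\circ$ with small variance meets the hypothesis with probability tending to one, so full support does not help.

Dividing $s$ and $y$ by $\sqrt\lambda$ and multiplying $\eta$ by $\lambda$ turns (10) into an example with $\lambda=1$ that satisfies the assumptions of Descours et al. (2023). By their LLN, when $\mu_0$ is supported near $\theta^\circ$, the solution of their limit equation stays at a fixed distance from the optimum for all time.

The same example satisfies **A1**–**A4**. On it, the scheme (3) reaches any prescribed accuracy in $O(N)$ steps. The last sentence of Theorem 5 shows that this difference is due to the estimator, and not to the preconditioner, the box or the adaptive rate.

## 6. Conclusion

In the mean-field scaling, unbiased estimators of the same gradient can lead to different limits and to different solutions. The reparametrization schemes follow a transport equation and can be trapped for an exponentially long time. The score-function scheme follows a Langevin equation driven by its own sampling error, and with a normalized learning rate it converges globally.

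Two questions remain open. We do not know whether the hypothesis of Proposition 4 always holds for a constant learning rate. We also do not claim that the rate $N^{-1/4}$ is optimal.

## Appendix A. Proof of Theorem 1

We write $\nu_k=\nu^N_k$ and $\mathbf E_k=\mathbf E[\,\cdot\,|\mathcal F_k]$. Constants never depend on $N$, on the iteration, or on the initial condition. Test functions with $\mathrm{Lip}(\psi)\le1$ are normalized to vanish at some point of $\Theta$.

By **A1**–**A2**, the functions $\phi(\cdot,x)$ and $v(\cdot,x)$ are bounded in $\mathcal C^2(\Theta)$ uniformly in $x$. Set
$$\mathsf d(\mu,\mu')^2=\int\big(\langle\phi(\cdot,x),\mu-\mu'\rangle^2+\langle v(\cdot,x),\mu-\mu'\rangle^2\big)\,\mathrm d\pi .$$
From the definitions and Fubini's theorem,
$$\|V_\mu-V_{\mu'}\|_{\mathcal C^2(\Theta)}+|\tau(\mu)-\tau(\mu')|\le C\mathsf d(\mu,\mu'),\qquad\mathbf E\big[\mathsf d(\mu,\mu')^2\big]\le C\mathsf D(\mu,\mu')^2.\tag{11}$$

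### A.1 The linear equation

For a function $\psi$ on $\Theta$, let $\|\psi\|_{\rm Lip}=\|\psi\|_\infty+\mathrm{Lip}(\psi)$. Let $\mathcal X^\beta$ be the space of $\psi$ such that $\psi\circ\mathsf R\in\mathcal C^\beta_b(\mathbf R^p)$, with the corresponding norm $\|\psi\|_\beta$. By even reflection, $\mathcal X^2$ is the space of test functions in (5).

The operator $\sum_j(A_j\circ\mathsf R)\partial_j^2$ on $\mathbf R^p$ is uniformly elliptic with bounded Lipschitz coefficients. We use the classical bounds on its fundamental solution $\Gamma$ (Ladyženskaja et al., 1968, Chapter IV, §13). On bounded time intervals, for $j=0,1,2$,
$$|\nabla^j_z\Gamma_t(z,z')|\le Ct^{-(p+j)/2}e^{-c|z-z'|^2/t},$$
$$|\nabla^2_z\Gamma_t(z_1,z')-\nabla^2_z\Gamma_t(z_2,z')|\le C|z_1-z_2|^{1/2}\,t^{-p/2-5/4}\max_{i=1,2}e^{-c|z_i-z'|^2/t}.$$
The associated semigroup commutes with the reflections in the faces of $\Theta$. It therefore induces a semigroup $Q_t$ on functions on $\Theta$, with generator $L_0$. Since $Q_t1=1$, we may subtract a constant from $\psi$ before differentiating, and the bounds give
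$$
\begin{gathered}
\|Q_t\psi\|_{\rm Lip}+t^{1/2}\|Q_t\psi\|_2+t^{3/4}\|Q_t\psi\|_{5/2}\le C\|\psi\|_{\rm Lip},\\
\|Q_t\psi\|_{\rm Lip}\le Ct^{-1/2}\|\psi\|_\infty,\qquad\|Q_t\psi\|_\infty\le Ct^{-p/2}\|\psi\|_{L^1(\Theta)}.
\end{gathered}\tag{12}
$$

Call a pair $(\kappa_t,b_t)$ *admissible* if it is piecewise continuous in $t$ and, for some $\Lambda$, the scalar $\kappa_t$ lies in $[1/\Lambda,\Lambda]$ and the vector field $b_t$ satisfies $\|b_t\|_{\rm Lip}\le\Lambda$. Let $\mathcal L_t=\kappa_tL_0+b_t\cdot\nabla$. A *solution* for this pair is a continuous curve $\mathsf m$ in $\mathcal P(\Theta)$ such that
$$\langle\psi,\mathsf m_t-\mathsf m_0\rangle=\int_0^t\langle\mathcal L_r\psi,\mathsf m_r\rangle\,\mathrm dr\qquad\text{for all }\psi\in\mathcal X^2.$$
In the next two lemmas all times are at most $t_0$, and the constants depend on the pair only through $\Lambda$.

**Lemma 6 (Backward equation).** *Let $(\kappa,b)$ be admissible and let $\psi$ be Lipschitz. There is a continuous function $u$ on $[0,t]\times\Theta$ with $u_r=\psi+\int_r^t\mathcal L_lu_l\,\mathrm dl$. For $r<r'<t$,*
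$$\|u_r\|_{\rm Lip}+(t-r)^{1/2}\|u_r\|_2+(t-r)^{3/4}\|u_r\|_{5/2}\le C\|\psi\|_{\rm Lip},\tag{13}$$
$$\|u_r-u_{r'}\|_2\le C(r'-r)^{1/4}(t-r')^{-3/4}\|\psi\|_{\rm Lip},\qquad\|u_r\|_{\rm Lip}\le C(t-r)^{-1/2}\|\psi\|_\infty.\tag{14}$$
*If $\mathsf m'$ is a solution for an admissible pair with operator $\mathcal L'$, then*
$$\langle\psi,\mathsf m'_t\rangle=\langle u_0,\mathsf m'_0\rangle+\int_0^t\big\langle(\mathcal L'_r-\mathcal L_r)u_r,\mathsf m'_r\big\rangle\,\mathrm dr.\tag{15}$$

**Proof.** Put $\kappa_{r,l}=\int_r^l\kappa$ and consider
$$u_r=Q_{\kappa_{r,t}}\psi+\int_r^tQ_{\kappa_{r,l}}(b_l\cdot\nabla u_l)\,\mathrm dl.$$
We have $\|b_l\cdot\nabla u\|_{\rm Lip}\le C\|u\|_2$. By (12), the right-hand side is a contraction for the norm $\sup_re^{-\gamma(t-r)}(t-r)^{1/2}\|u_r\|_2$ when $\gamma$ is large. This gives $u$ and the bound on $\|u_r\|_2$.

Inserting that bound in the formula gives the rest of (13), because $\int_r^t(l-r)^{-3/4}(t-l)^{-1/2}\,\mathrm dl\le C(t-r)^{-1/4}$. The integral equation follows from $Q_l\psi=\psi+\int_0^lL_0Q_{l'}\psi\,\mathrm dl'$ and Fubini's theorem.

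The integral equation gives $\|u_r-u_{r'}\|_{1/2}\le C(r'-r)(t-r')^{-3/4}\|\psi\|_{\rm Lip}$. The interpolation inequality $\|\cdot\|_2\le C\|\cdot\|_{1/2}^{1/4}\|\cdot\|_{5/2}^{3/4}$ then yields the first bound in (14). The second follows by the singular Gronwall lemma from
$$\|u_r\|_{\rm Lip}\le C(t-r)^{-1/2}\|\psi\|_\infty+C\int_r^t(l-r)^{-1/2}\|u_l\|_{\rm Lip}\,\mathrm dl.$$

Finally, $r\mapsto u_r$ is continuous in $\mathcal X^2$ on $[0,t)$. Sum the increments of $\langle u_r,\mathsf m'_r\rangle$ over a partition of $[0,t']$, with $t'<t$, and let the mesh tend to $0$. Letting $t'\uparrow t$ and using (13) gives (15). ∎

**Lemma 7 (Forward equation).** *For each admissible pair and each $\mathsf m_0$ there is a unique solution. There is a nondecreasing function $\ell$ with $\ell(0)=0$ such that, for $r\le t$,*
$$\mathsf W_1(\mathsf m_r,\mathsf m_t)+\ell(t)-\ell(r)\le C\sqrt{t-r},\qquad\mathsf d(\mathsf m_r,\mathsf m_t)\le C\big(\ell(t)-\ell(r)\big).$$

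**Proof.** Uniqueness follows from (15) with $\mathcal L'=\mathcal L$. For existence, consider
$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sqrt{2\kappa_tA(X_t)}\,\mathrm dW_t+\mathrm dY_t,\tag{16}$$
where $W$ is a Brownian motion and $Y$ is the normal reflection on $\partial\Theta$. The Skorokhod map of a box acts coordinatewise and is Lipschitz for the uniform norm (Kruk et al., 2007). Picard iteration therefore gives a unique strong solution. By Itô's formula, the laws $\mathsf m_t$ of $X_t$ form a solution.

By convexity, $(X_t-\theta)\cdot\mathrm dY_t\le0$ for all $\theta\in\Theta$. Itô's formula then gives $\mathbf E|X_t-X_r|^2\le C(t-r)$.

Set $\ell(t)=t+\mathbf E|Y|_t$, where $|Y|$ is the total variation. If $\theta_c$ is the center of $\Theta$, then $(X_t-\theta_c)\cdot\mathrm dY_t\le-c\,\mathrm d|Y|_t$. Itô's formula for $|X-\theta_c|^2$ thus gives $\ell(t)-\ell(r)\le C\sqrt{t-r}$. The last bound is Itô's formula for $\phi(\cdot,x)$ and $v(\cdot,x)$. ∎

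**Well-posedness of (5).** Equation (5) corresponds to the coefficients $\kappa=\eta(\mu)^2\tau(\mu)$ and $b=-\eta(\mu)A\nabla V_\mu$. They are admissible by **A4** and are $\mathsf W_1$-Lipschitz in $\mu$ by (11). The same Picard iteration, with $\mu$ equal to the law of $X_t$, gives existence, as in Sznitman (1984). For two solutions, (13) and (15) give
$$\mathsf W_1(\bar\mu_t,\bar\mu'_t)\le C\mathsf W_1(\bar\mu_0,\bar\mu'_0)+C\int_0^t(t-r)^{-1/2}\,\mathsf W_1(\bar\mu_r,\bar\mu'_r)\,\mathrm dr.\tag{17}$$
The singular Gronwall lemma yields uniqueness and Lipschitz dependence on $\mu_0$.

### A.2 Moments of one step

Write $S^i_k=S_{\theta^i_k}(w^i_k)$, and let $\delta^i_k$ be the increment in (3) before folding, so that $\theta^i_{k+1}=\mathsf R(\theta^i_k+\delta^i_k)$.

**Lemma 8 (Fluctuation–dissipation).** *For every $n\ge1$, $\mathbf E_k[|\Delta_k|^n+|\delta^i_k|^n]\le C_nN^{-n/2}$. Moreover, up to errors bounded by $CN^{-3/2}$,*
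$$\mathbf E_k[\Delta_k^2]=\frac{2\tau(\nu_k)}N,\qquad\mathbf E_k[\delta^i_k]=-\frac{\eta_k}N(A\nabla V_{\nu_k})(\theta^i_k),\qquad\mathbf E_k\big[\delta^i_k\delta^{i\top}_k\big]=\frac{2\eta_k^2\tau(\nu_k)}NA(\theta^i_k).$$

**Proof.** Condition on $\mathcal F_k$ and on $(x_k,y_k)$, and drop these variables from the notation. Let $s_j=s(w^j,x)$ and $\tilde s_j=s(\tilde w^j,x)$. Let $f$ and $\tilde f$ be their averages over $j$, and let $\bar f=f_{\nu_k}(x)$ be the common mean of $f$ and $\tilde f$. The summands are independent and bounded, so $f-\bar f$ and $\tilde f-\bar f$ are $O(N^{-1/2})$ in every $L^n$. With **A1**, this proves the moment bounds.

By **A1**, $\mathbf E[S^i]=0$ and $\mathbf E[s_iS^i]=\nabla\phi(\theta^i,x)$. Both $\tilde f$ and $f^{(i)}=f-s_i/N$ are independent of $w^i$. Therefore
$$
\begin{aligned}
\mathbf E[\Delta S^i]&=\mathbf E\big[(\mathfrak L(f)-\mathfrak L(f^{(i)}))S^i\big]\\
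&=\frac1N\,\mathbf E[\mathfrak L'(f^{(i)})]\,\mathbf E[s_iS^i]+O(N^{-2})\\
&=\frac1N\,\mathfrak L'(\bar f)\,\nabla\phi(\theta^i,x)+O(N^{-3/2}).
\end{aligned}
$$

Next, let $U_i=N^{-1}\sum_{j\ne i}(s_j-\tilde s_j)$. Taylor's formula gives $\Delta=\mathfrak L'(\bar f)U_i+O(N^{-1})$ in every $L^n$. The variable $U_i$ is independent of $w^i$, and
$$\mathbf E[U_i^2]=\frac2N\langle v(\cdot,x),\nu_k\rangle+O(N^{-2}).$$
Hence
$$\mathbf E\big[\Delta^2S^iS^{i\top}\big]=\frac2N\,\mathfrak L'(\bar f)^2\,\langle v(\cdot,x),\nu_k\rangle\,A(\theta^i)^{-1}+O(N^{-3/2}).$$
The same formula without the matrices holds for $\mathbf E[\Delta^2]$. It remains to integrate over $(x,y)$ and to note that the KL term of $\delta^i_k$ is $O(N^{-1})$. ∎

Since we later restart the algorithm, we now allow any deterministic $\hat\tau_0\ge0$.

**Lemma 9 (The running variance).** *For all $k\ge0$,*
$$\|\hat\tau_k-\tau(\nu_k)\|_{L^2}\le CN^{-1/4}+C(1+\hat\tau_0)(1-a_N)^k.$$

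**Proof.** The map $\mathsf R$ is $1$-Lipschitz and fixes $\Theta$. So $|\theta^i_{l+1}-\theta^i_j|\le|\theta^i_l-\theta^i_j+\delta^i_l|$ for $l\ge j$. Expanding the square and using Lemma 8 gives $\mathbf E|\theta^i_k-\theta^i_j|^2\le C(k-j)/N$. Hence
$$\|\tau(\nu_k)-\tau(\nu_j)\|_{L^2}\le C\sqrt{(k-j)/N}.$$

With $a=a_N$ and $\sigma_j=N\Delta_j^2/2$, we have
$$\hat\tau_k-\tau(\nu_k)=(1-a)^k\big(\hat\tau_0-\tau(\nu_k)\big)+\sum_{j<k}a(1-a)^{k-1-j}\big(\sigma_j-\tau(\nu_k)\big).$$
Split $\sigma_j-\tau(\nu_k)$ into three parts.

- The martingale differences $\sigma_j-\mathbf E_j\sigma_j$ are bounded in $L^2$ and contribute at most $C\sqrt a$.
- The terms $\mathbf E_j\sigma_j-\tau(\nu_j)$ contribute at most $CN^{-1/2}$, by Lemma 8.
- The terms $\tau(\nu_j)-\tau(\nu_k)$ contribute at most $C(aN)^{-1/2}$, by Jensen's inequality for the geometric weights.

Each contribution is $O(N^{-1/4})$. ∎

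### A.3 Pre-limit equation and end of the proof

We use the backward-equation method of Talay and Tubaro (1990). Fix $1\le n\le Nt_0$ and put $t=n/N$ and $r_k=k/N$. Let $\mathrm{Lip}(\psi)\le1$, and let $u$ be given by Lemma 6 for the deterministic coefficients of $\bar\mu$. Write $u^k=u_{r_k}$ and
$$\mathcal L^N_k=\eta_k^2\tau(\nu_k)L_0-\eta_kA\nabla V_{\nu_k}\cdot\nabla.$$

For $k\le n-2$, we have $u^{k+1}(\theta^i_{k+1})=(u^{k+1}\circ\mathsf R)(\theta^i_k+\delta^i_k)$, and $u^{k+1}\circ\mathsf R\in\mathcal C^{5/2}_b(\mathbf R^p)$. Taylor's formula thus applies with no boundary term. Set
$$J_k=\frac1N\sum_{i=1}^N\Big(\nabla u^{k+1}(\theta^i_k)\cdot\delta^i_k+\tfrac12\,\delta^i_k\cdot\nabla^2u^{k+1}(\theta^i_k)\,\delta^i_k\Big),\qquad\mathbf M_k=J_k-\mathbf E_kJ_k.$$
By Lemma 8, $\mathbf E_kJ_k=N^{-1}\langle\mathcal L^N_ku^{k+1},\nu_k\rangle+O(N^{-3/2}\|u^{k+1}\|_2)$. Also $u^{k+1}-u^k=-\int_{r_k}^{r_{k+1}}\mathcal L_ru_r\,\mathrm dr$. We obtain the pre-limit equation
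$$\langle u^{k+1},\nu_{k+1}\rangle-\langle u^k,\nu_k\rangle=\int_{r_k}^{r_{k+1}}\big\langle(\mathcal L^N_k-\mathcal L_r)u^{k+1},\nu_k\big\rangle\,\mathrm dr+\mathbf M_k+\mathbf r_k.\tag{18}$$

**The remainder.** The term $\mathbf r_k$ contains the Taylor remainder, the error in $\mathbf E_kJ_k$, and the error made by replacing $u_r$ with $u^{k+1}$. By (13), (14) and Lemma 8,
$$\|\mathbf r_k\|_{L^2}\le CN^{-5/4}(t-r_{k+1})^{-3/4}.$$
These bounds sum to $O(N^{-1/4})$.

**The martingale.** The first-order part of $J_k$ equals
$$-\eta_k\Delta_k\cdot\frac1N\sum_{i=1}^N(A\nabla u^{k+1})(\theta^i_k)\cdot S^i_k+O(N^{-1}).$$
Given $\mathcal F_k$, the summands are independent and centered. Both $\Delta_k$ and the average are therefore $O(N^{-1/2})$ in $L^4$. Adding the second-order part gives $\|\mathbf M_k\|_{L^2}\le CN^{-1}(t-r_{k+1})^{-1/2}$. By orthogonality,
$$\Big\|\sum_{k\le n-2}\mathbf M_k\Big\|_{L^2}^2\le\frac{C\log(N+1)}N.$$

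**The last step.** For $k=n-1$, the left-hand side of (18) is $O(N^{-1/2})$ in $L^2$. Indeed $u^n=\psi$ is Lipschitz, and $\|\psi-u^{n-1}\|_\infty\le CN^{-1/2}$ by (13).

**The main term.** Let $e_k=\mathsf D(\nu_k,\bar\mu_{r_k})$. By (11), (13) and Lemmas 7 and 9, the integral in (18) has $L^2$ norm at most
$$\frac C{\sqrt{N(n-1-k)}}\Big(e_k+N^{-1/4}+(1+\hat\tau_0)(1-a_N)^k\Big).$$
Splitting the sum at $n-1-k=1/a_N$ gives
$$\sum_{k\le n-2}(n-1-k)^{-1/2}(1-a_N)^k\le3a_N^{-1/2}=3N^{1/4}.$$

By (15), $\langle\psi,\bar\mu_t\rangle=\langle u_0,\mu_0\rangle$. Summing over $k$ and taking the supremum over $\psi$, we get
$$e_n\le Ce_0+C(1+\hat\tau_0)N^{-1/4}+C\sum_{k\le n-2}\frac{e_k}{\sqrt{N(n-1-k)}}.$$
Multiply by $e^{-\gamma n/N}$ and take the maximum over $n\le Nt_0$. Since $\sum_{l\ge1}(Nl)^{-1/2}e^{-\gamma l/N}\le C\gamma^{-1/2}$, the last sum is absorbed when $\gamma$ is large. Hence
$$\max_{n\le Nt_0}\mathsf D(\nu_n,\bar\mu_{n/N})\le C\mathsf D(\nu_0,\mu_0)+C(1+\hat\tau_0)N^{-1/4}.\tag{19}$$
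Lemma 7 covers the times between grid points. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Fix $T>0$ and write $G=G_T$. Constants may depend on $T$, except for $C_0$.

### B.1 The free energy

Let $\Pi(\mu)$ be the probability measure with density proportional to $e^{-V_\mu/T}\varpi$. For $\mu,\mu'$ of finite entropy,
$$G(\mu')-G(\mu)=T\big[H(\mu'|\Pi(\mu))-H(\mu|\Pi(\mu))\big]+\mathcal B(\mu',\mu),\tag{20}$$
where $\mathcal B(\mu',\mu)=F(\mu')-F(\mu)-\langle V_\mu,\mu'-\mu\rangle$. By **A2**, $0\le\mathcal B(\mu',\mu)\le C\mathsf d(\mu',\mu)^2$.

**Lemma 10.** *The functional $G$ has a unique minimizer $\mu^\star$, and $\mu^\star=\Pi(\mu^\star)$. With $G^\star=G(\mu^\star)$, every $\mu$ satisfies*
$$TH(\mu|\mu^\star)\le G(\mu)-G^\star\le\min\big\{TH(\mu|\Pi(\mu)),\ TH(\mu|\mu^\star)+C\mathsf d(\mu,\mu^\star)^2\big\}.\tag{21}$$
*If $T\le1$, then $F(\mu^\star)\le\min F+T(p\log(1/T)+C_0)$.*

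**Proof.** A minimizer exists because $G$ is lower semicontinuous on the compact set $\mathcal P(\Theta)$. Apply (20) with $\mu=\mu^\star$ and $\mu'=(1-\epsilon)\mu^\star+\epsilon\Pi(\mu^\star)$. Convexity of $H$ gives
$$0\le-\epsilon\,TH(\mu^\star|\Pi(\mu^\star))+C\epsilon^2,$$
so $\mu^\star=\Pi(\mu^\star)$. Applying (20) to $\mu$ and $\mu^\star$ in both orders gives (21), and hence uniqueness.

Let the law of $X$ minimize $F$, and let $U$ be independent and uniform on $\Theta$. The law $\mu$ of $(1-T)X+TU$ has density at most $T^{-p}/|\Theta|$. It is within $T\,\mathrm{diam}\,\Theta$ of the law of $X$ for $\mathsf W_1$, and $F$ is $\mathsf W_1$-Lipschitz. The last claim follows from $F(\mu^\star)\le G^\star\le G(\mu)$. ∎

### B.2 Convergence of the limit equation

Let $\Phi_t(\mu)$ be the solution, started from $\mu$, of the nonlinear equation with coefficients $(T,-A\nabla V_{\Phi_t(\mu)})$. It is well posed and continuous in $\mu$, by the argument given for (5).

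**Lemma 11 (Decay of the free energy).** *There is $\alpha>0$ such that, for all $\mu$ and $t$,*
$$G(\Phi_t(\mu))-G^\star\le e^{-\alpha t}\big(G(\mu)-G^\star\big).$$

**Proof.** The mechanism is that of Chizat (2022) and Nitanda et al. (2022). We freeze the potential on short intervals, so that only the regularity given by Lemma 6 is needed.

*Step 1: a fixed potential.* Fix $\mu'$ and let $\Pi=\Pi(\mu')$ and $\mathcal L=TL_0-A\nabla V_{\mu'}\cdot\nabla$. Let $\mathsf P_t$ be the Markov semigroup of (16) for these coefficients. By (15), $\mathsf P_t\psi$ is the function $u_0$ of Lemma 6.

By **A1**, $\mathcal L=T\,\Pi^{-1}\mathrm{div}(\Pi A\nabla\,\cdot\,)$. Therefore
$$\int\chi\,\mathcal L\psi\,\mathrm d\Pi=-T\int A\nabla\psi\cdot\nabla\chi\,\mathrm d\Pi,\qquad\psi\in\mathcal X^2,\ \chi\in\mathcal C^1(\Theta).$$
In particular, $\mathsf P_t$ is symmetric in $L^2(\Pi)$ and preserves $\Pi$.

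Let $\varrho_0$ be a positive Lipschitz probability density with respect to $\Pi$. Then $\varrho_t=\mathsf P_t\varrho_0$ is again such a density, it belongs to $\mathcal X^2$ for $t>0$, and $\varrho_t\Pi$ is the solution started from $\varrho_0\Pi$. Moreover,
$$\frac{\mathrm d}{\mathrm dt}H(\varrho_t\Pi|\Pi)=-T\int\frac{A\nabla\varrho_t\cdot\nabla\varrho_t}{\varrho_t}\,\mathrm d\Pi\le-\alpha H(\varrho_t\Pi|\Pi).$$
Here we used that the uniform measure on a box satisfies a logarithmic Sobolev inequality, and that a bounded perturbation of the potential multiplies the constant by at most the exponential of its oscillation (Bakry et al., 2014, Chapter 5). Since $V_{\mu'}$ is bounded uniformly in $\mu'$, one can take $\alpha=cTe^{-C/T}$, with $c$ and $C$ independent of $\mu'$ and $T$.

*Step 2: regular initial data.* Suppose that $\mu$ has a positive Lipschitz density. Fix $t$ and let $\epsilon=t/n$. Let $\mathsf m^n$ start from $\mu$ and have coefficients $(T,-A\nabla V_{\mathsf m^n_{j\epsilon}})$ on $[j\epsilon,(j+1)\epsilon)$. Put $\gamma_j=G(\mathsf m^n_{j\epsilon})-G^\star$. By (20), Step 1, (21) and Lemma 7,
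$$
\begin{aligned}
\gamma_{j+1}&\le\gamma_j-(1-e^{-\alpha\epsilon})\,TH\big(\mathsf m^n_{j\epsilon}\,\big|\,\Pi(\mathsf m^n_{j\epsilon})\big)+C\mathsf d\big(\mathsf m^n_{(j+1)\epsilon},\mathsf m^n_{j\epsilon}\big)^2\\
&\le e^{-\alpha\epsilon}\gamma_j+C\sqrt\epsilon\,\big(\ell((j+1)\epsilon)-\ell(j\epsilon)\big).
\end{aligned}
$$
Since $\ell(t)$ is bounded uniformly in $n$, we get $\gamma_n\le e^{-\alpha t}\gamma_0+C\sqrt\epsilon$.

By (15) and Lemma 7, for $r\le t$,
$$\mathsf W_1(\mathsf m^n_r,\Phi_r(\mu))\le C\sqrt\epsilon+C\int_0^r\mathsf W_1(\mathsf m^n_l,\Phi_l(\mu))\,\mathrm dl.$$
So $\mathsf m^n_t\to\Phi_t(\mu)$, and the claim follows by lower semicontinuity.

*Step 3: general initial data.* Let $X\sim\mu$ and let $Z$ be an independent standard Gaussian vector. The law $\mu^\epsilon$ of $\mathsf R(X+\epsilon Z)$ has a smooth positive density and tends to $\mu$ as $\epsilon\to0$. The kernel that maps $\mu$ to $\mu^\epsilon$ is symmetric, so it does not increase the entropy relative to the uniform measure. Hence $\limsup_{\epsilon\to0}G(\mu^\epsilon)\le G(\mu)$. Apply Step 2 to $\mu^\epsilon$, and use the continuity of $\Phi_t$ and the lower semicontinuity of $G$. ∎

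**Lemma 12 (Regularization).** *For every random probability measure $\mu$,*
$$\mathbf E\big[G(\Phi_1(\mu))-G^\star\big]\le C\,\mathsf D(\mu,\mu^\star)^2.$$

**Proof.** Let $\mathsf m_t=\Phi_t(\mu)$, and let $\mathsf P_t$ be the semigroup of Step 1 above for $\mu'=\mu^\star$. It preserves $\mu^\star$. By (15),
$$\langle\psi,\mathsf m_t-\mu^\star\rangle=\langle\mathsf P_t\psi,\mu-\mu^\star\rangle-\int_0^t\big\langle A\nabla(V_{\mathsf m_r}-V_{\mu^\star})\cdot\nabla\mathsf P_{t-r}\psi,\ \mathsf m_r\big\rangle\,\mathrm dr.$$
Take $L^2$ norms and use (11), (13) and Gronwall's lemma. This gives
$$\sup_{t\le1}\mathsf D(\mathsf m_t,\mu^\star)\le C\mathsf D(\mu,\mu^\star).\tag{22}$$

Let $\nu=\mu\mathsf P_1$. Conditionally on $\mu$, the measures $\mathsf m_1$ and $\nu$ are time-one laws of (16), with the same initial law and the same diffusion matrix. Girsanov's theorem and (11) give
$$H(\mathsf m_1|\nu)\le C\int_0^1\mathsf d(\mathsf m_r,\mu^\star)^2\,\mathrm dr.\tag{23}$$

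We next bound $\chi^2(\nu|\mu^\star)$. Girsanov's theorem, the Cauchy–Schwarz inequality and (12) give
$$|\mathsf P_{1/4}\psi|\le C\big(Q_{T/4}\psi^2\big)^{1/2}\le C\|\psi\|_{L^2(\mu^\star)}.$$
With (14), this shows that $\mathsf P_{1/2}$ is bounded from $L^2(\mu^\star)$ to the Lipschitz functions. A bounded operator from $L^2$ to $L^\infty$ of a probability space is Hilbert–Schmidt. As $\mathsf P_{1/2}$ is symmetric, it has an orthonormal eigenbasis $(\psi_j)$ with eigenvalues satisfying $\sum_j\beta_j^2<\infty$.

Since $\mathsf P_1\psi_j=\beta_j\mathsf P_{1/2}\psi_j$, we have $\mathrm{Lip}(\mathsf P_1\psi_j)\le C|\beta_j|$. Expanding a Lipschitz test function $\psi$ in this basis,
$$\chi^2(\nu|\mu^\star)=\sup_{\|\psi\|_{L^2(\mu^\star)}\le1}\langle\mathsf P_1\psi,\mu-\mu^\star\rangle^2\le\sum_j\langle\mathsf P_1\psi_j,\mu-\mu^\star\rangle^2.$$
Therefore
$$\mathbf E\big[\chi^2(\nu|\mu^\star)\big]\le C\mathsf D(\mu,\mu^\star)^2.\tag{24}$$

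Finally, the variational formula for the entropy gives
$$\Big\langle\log\frac{\mathrm d\nu}{\mathrm d\mu^\star},\mathsf m_1\Big\rangle\le H(\mathsf m_1|\nu)+\log\big(1+\chi^2(\nu|\mu^\star)\big).$$
Thus $H(\mathsf m_1|\mu^\star)\le2H(\mathsf m_1|\nu)+\chi^2(\nu|\mu^\star)$. The lemma follows from (11) and (21)–(24). ∎

### B.3 End of the proofs

**Proof of Theorem 2.** Under (6), equation (5) is a time change of $\Phi$. More precisely, $\bar\mu_t=\Phi_{c(t)}(\mu_0)$, where
$$c(t)=\int_0^t\eta(\bar\mu_r)\,\mathrm dr\ge\eta_-t,\qquad\eta_-=\frac T{\max\tau}.$$
For $t\ge1/\eta_-$, (21) and Lemma 11 give
$$TH(\bar\mu_t|\mu^\star)\le e^{-\alpha(\eta_-t-1)}\big(G(\Phi_1(\mu_0))-G^\star\big).$$
By Pinsker's inequality and Lemma 12, there is an integer $t_0$ such that, for every random $\mu_0$,
$$\mathsf D(\bar\mu_{t_0},\mu^\star)\le\tfrac12\,\mathsf D(\mu_0,\mu^\star).\tag{25}$$

The pair $(\boldsymbol\theta_k,\hat\tau_k)$ is a Markov chain, and $\sup_k\mathbf E[\hat\tau_k^2]\le C$ by Lemma 9. Apply (19) conditionally on $\mathcal F_k$, with $\mu_0=\nu_k$. Together with (25), this gives for all $k$
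$$\mathsf D(\nu_{k+Nt_0},\mu^\star)\le\tfrac12\,\mathsf D(\nu_k,\mu^\star)+CN^{-1/4}.$$
Since $\mathsf D\le\mathrm{diam}\,\Theta$, iterating this inequality proves (7).

Let $\nu$ be the empirical measure of $\boldsymbol\theta$. Under $q^N_{\boldsymbol\theta}$, the output $f^N_{\boldsymbol w}(x)$ has mean $f_\nu(x)$ and variance at most $M^2/N$. Jensen's inequality and Taylor's formula give
$$F(\nu)\le-\mathrm E^N_{\rm lbo}(\boldsymbol\theta)\le F(\nu)+C/N.\tag{26}$$
The left-hand side of (8) is therefore at most $\mathbf E[F(\nu_k)]-\min F+C/N$. Moreover,
$$|F(\nu_k)-F(\mu^\star)|\le C\mathsf d(\nu_k,\mu^\star)+\lambda|\langle K,\nu_k-\mu^\star\rangle|,$$
and the right-hand side has expectation at most $C\mathsf D(\nu_k,\mu^\star)$. Lemma 10 and (7) now give (8). ∎

**Proof of Corollary 3.** Choose an increasing sequence $(N_j)$ such that, for $T=1/j$, the last term of (8) is at most $1/j$ whenever $N\ge N_j$ and $k\ge k_N$. Set $T_N=1/j$ for $N_j\le N<N_{j+1}$. This proves the first claim.

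The proof of (8) also shows that $\mathbf E[F(\nu_k)]\to\min F$, uniformly in $k\ge k_N$. By (26), the empirical measure $\nu$ of an exact maximizer then satisfies $F(\nu)\to\min F$. For the square loss and a minimizer $\mu_{\rm opt}$ of $F$, first-order optimality gives
$$F(\mu)-\min F\ge\mathcal B(\mu,\mu_{\rm opt})=\tfrac12\|f_\mu-f_{\mu_{\rm opt}}\|_{L^2(\pi)}^2.$$
Both predictive means therefore converge to $f_{\mu_{\rm opt}}$. ∎

**Proof of Proposition 4.** After the time change $c(t)=\int_0^t\eta(\bar\mu_r)\,\mathrm dr$, the curve $\bar\mu$ becomes a solution $\mathsf m$ for the coefficients $(\mathcal T(\mathsf m_r),-A\nabla V_{\mathsf m_r})$, and $\mathcal T(\mathsf m_r)\to T$. For fixed $t\ge1$, the argument for (17) gives
$$\mathsf W_1\big(\mathsf m_{r+t},\Phi_t(\mathsf m_r)\big)\le C_t\sup_{l\ge r}|\mathcal T(\mathsf m_l)-T|.$$
Lemmas 11 and 12 give $\mathsf W_1(\Phi_t(\mathsf m_r),\mu^\star_T)\le Ce^{-\alpha t/2}$. Let $r\to\infty$ and then $t\to\infty$. For the last claim, use Lemma 10 and $\eta\tau_-\le T\le\eta\max\tau$. ∎

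## Appendix C. Proof of Theorem 5

We treat all the variants together. Let $\mathsf A$ be the identity or $A$, and let the rates satisfy $0<\eta_-\le\eta_k\le\eta_+$. We condition on $\boldsymbol\theta_0$ and take $r\le1/2$.

Let $\mathcal J$ be the set of indices with $|\theta^i_0-\theta^\circ|\le r$. Let $\varsigma$ be the first $k$ at which $|\theta^i_k-\theta^\circ|>2r$ for some $i\in\mathcal J$.

### C.1 The drift near the prior

Let $\mathfrak t(z,\rho)=\mathbf E\tanh(z+g(\rho)Z)$, where $Z$ is a standard Gaussian variable. This function is smooth, odd in $z$, and satisfies $|\mathfrak t(z,\rho)|\le|z|$. Writing $m=(m_a,m_b)$ and using $|x|=1$,
$$\phi(\theta,x)=\mathfrak t(m_a,\rho)\,\mathfrak t(m_b\cdot x,\rho).$$
For $|\theta-\theta^\circ|\le2r$ we thus have $|\phi|\le2r^2$ and $|\nabla\phi|\le Cr$. Since $|\phi|\le1$ everywhere,
$$\|f_{\nu_k}\|_\infty\le3r^2\qquad\text{for }k<\varsigma.\tag{27}$$

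By oddness, $\mathfrak t(z,\rho)=z\,\partial_z\mathfrak t(0,\rho)+z^3\mathfrak t_3(z,\rho)$ with $\mathfrak t_3$ smooth. Since $\mathbf E[yx]=0$, the linear term of $\mathfrak t(m_b\cdot x,\rho)$ does not contribute to $\int y\,\phi(\theta,x)\,\mathrm d\pi$. The gradient of this integral is therefore $O(r^3)$ for $|\theta-\theta^\circ|\le2r$.

For each of the three schemes,
$$\mathbf E_k[\xi^i_k]=\int\big(f_{\nu_k}(x)-y\big)\nabla\phi(\theta^i_k,x)\,\mathrm d\pi+O(N^{-1}),$$
where the error comes from the term $j=i$. Hence
$$|\mathbf E_k[\xi^i_k]|\le C(r^3+N^{-1})\qquad\text{for }i\in\mathcal J,\ k<\varsigma.\tag{28}$$
Also $|\xi^i_k|\le C\Xi$, where $\Xi$ is one plus the largest norm of the Gaussian vectors that appear in $\nabla_\theta\mathsf s$. There are at most $B$ such vectors.

Finally, $\nabla_mK=m$ and $\partial_\rho K=3g'\,(g-1/g)$. As $\mathsf A$ is diagonal and positive, there is $c_0>0$ such that
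$$(\theta-\theta^\circ)\cdot\mathsf A(\theta)\nabla K(\theta)\ge c_0|\theta-\theta^\circ|^2\qquad\text{for }|\theta-\theta^\circ|\le1.\tag{29}$$

### C.2 The exit time

We use an exponential drift argument, as in Hajek (1982). Fix $i\in\mathcal J$ and set
$$z_k=\theta^i_k-\theta^\circ,\qquad\Upsilon_k=\eta_k\mathsf A(\theta^i_k)\big(\xi^i_k+\lambda\nabla K(\theta^i_k)\big).$$
Folding does not increase the distance to $\theta^\circ\in\Theta$. Therefore
$$N\big(|z_{k+1}|^2-|z_k|^2\big)\le D_k:=-2z_k\cdot\Upsilon_k+|\Upsilon_k|^2/N.$$
For $k<\varsigma$ we have $|D_k|\le C\Xi^2$. If moreover $|z_k|\ge r$, then (28) and (29) give
$$\mathbf E_k[D_k]\le-2\eta_-\lambda c_0r^2+Cr^4+C/N\le-c_1r^2,$$
provided that $r$ is small and $N$ is large.

The variable $\Xi^2$ has an exponential moment, and $e^z\le1+z+z^2e^{|z|}$. So for small $c>0$,
$$\mathbf E_k[e^{cD_k}]\le1+c\,\mathbf E_k[D_k]+Cc^2\qquad\text{on }\{k<\varsigma\}.$$
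Choose $c$ so small that the right-hand side is at most $1$ when $|z_k|\ge r$. When $|z_k|<r$ it is at most $C$. It follows that
$$\mathbf E\big[e^{cN|z_{(k+1)\wedge\varsigma}|^2}\big]\le\mathbf E\big[e^{cN|z_{k\wedge\varsigma}|^2}\big]+Ce^{cNr^2}.$$
Markov's inequality and a union bound over $\mathcal J$ give
$$\mathbf P(\varsigma\le k)\le N(1+Ck)\,e^{-3cNr^2}.$$
For large $N$, we conclude that $\varsigma>e^{cNr^2}$ with probability at least $1-e^{-cNr^2}$. With (27), this proves the first bound of the theorem, after renaming $cr^2$ as $c$.

### C.3 The gap

We have $\frac12\mathbf E[(\frac15\cos3\omega)^2]=\frac1{100}$ and $K\ge0$. By (26) and (27), for $k<\varsigma$,
$$-\mathrm E^N_{\rm lbo}(\boldsymbol\theta_k)\ge\tfrac12\mathbf E[\zeta^2]+\tfrac1{100}-r^2.\tag{30}$$

Let $\beta$ be a uniform angle. The Fourier series of $\mathrm{sign}\circ\cos$ gives
$$\mathbf E_\beta\big[\cos(3\beta)\,\mathrm{sign}\cos(\omega-\beta)\big]=-c_3\cos3\omega,\qquad c_3=\frac2{3\pi}>\frac15,$$
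where $\pi$ denotes the number. Consider the neuron with
$$\tanh m_a=-\frac{\cos3\beta}{5c_3},\qquad m_b=n(\cos\beta,\sin\beta),\qquad g(\rho)=\frac1n,$$
and let $\mu$ be the law of its parameter. By dominated convergence, $f_\mu\to\frac15\cos3\omega$ in $L^2$ as $n\to\infty$. Fix $n$ such that $\frac12\|f_\mu-\frac15\cos3\omega\|_{L^2}^2\le10^{-3}$. Then fix $\lambda_0$ such that $\lambda_0\langle K,\mu\rangle\le10^{-3}$.

Draw the $N$ parameters independently from $\mu$. The output of the network is then an average of $N$ independent bounded variables with mean $f_\mu(x)$. Hence
$$-\max\mathrm E^N_{\rm lbo}\le F(\mu)+\frac CN\le\tfrac12\mathbf E[\zeta^2]+2\cdot10^{-3}+\frac CN.$$
Comparing with (30), the gap is at least $1/200$ when $r^2\le10^{-3}$ and $N$ is large. ∎
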